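# Predictive Mean Matching: A Sharp Limit to One-step Outcome Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step outcome imputation gives root-$n$ inference for the treatment effect implied by a smooth, possibly misspecified, imputation model. We determine how far this extends to predictive mean matching with control-arm donors. We consider a 1:1 randomized trial with a bounded outcome and $d\ge2$ covariates whose density is bounded above and below on a ball. The regression slope and the control-arm response probability are bounded away from zero.

Let the outcome regression, response probabilities and covariate density have Hölder exponents $\alpha,\beta,\gamma\in(0,1]$, and put $s=\min(\alpha,\beta,\gamma)+\min(\beta,\gamma)$. The minimax error for the implied effect has order $n^{-s/2}$ if $s<1$, $n^{-1/2}\log n$ if $s=1$, and $n^{-1/2}$ if $s>1$. Multiple imputation attains this rate when donors and recipients are matched with the same drawn slope. For $s>1$ we give a one-step estimator with a consistent variance estimate.

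Without a smoothness bound on the covariate density, no estimator is uniformly consistent, even when the outcome regression is quadratic and the response probabilities are linear and known. Averaged over the direction of the slope, however, the root-$n$ rate holds without any smoothness.

## 1 Introduction

When outcomes in a randomized trial are imputed, the treatment effect being estimated is partly defined by the imputation procedure. Nordland et al. (2026) take this implied effect as their target. They estimate it in one step at the root-$n$ rate, whether or not the imputation model is correct. Their argument requires the imputed value to be a known smooth function of a finite-dimensional parameter. This leaves open whether other standard multiple imputation (MI) procedures can be replaced in the same way.

We study predictive mean matching (PMM; Rubin, 1986; Little, 1988), the default for numeric variables in `mice` (van Buuren and Groothuis-Oudshoorn, 2011). PMM fits a linear regression and copies each missing outcome from a donor with a similar fitted value. Its implied effect involves only a least-squares slope and a one-dimensional regression, so it looks like an easy target. We show that it can be a rough function of the slope, and that this roughness determines its minimax rate.

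The closest work on PMM is Yang and Kim (2020). Building on Abadie and Imbens (2016), they obtain asymptotic normality under a correct mean model. Hahn and Ridder (2013), Mammen et al. (2016) and Christgau and Hansen (2024) account for an estimated index under differentiability conditions. These are sufficient conditions for root-$n$ inference. We know of no earlier lower bound for the target of misspecified PMM.

Lower bounds are known for the ordinary missing-at-random mean. There the root-$n$ rate requires $\alpha+\beta\ge d/2$ (Robins et al., 2009), and above this threshold the covariate density need not be smooth (Liu et al., 2017). For PMM the threshold does not involve the dimension, and smoothness of the density is indispensable.

Under the conditions of Section 2.1, our findings are the following.

1. The implied effect can be estimated uniformly at the root-$n$ rate exactly when $s>1$. One-step imputation then extends to PMM.
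2. For $s\le1$, the lower bound holds on a fixed family with one unknown parameter. No improvement in nuisance estimation can overcome it.
3. A standard form of PMM is rate optimal for every $s$, without tuning.
4. The difficult slopes are exceptional: the error averaged over directions is $O(n^{-1/2})$ without smoothness.

Section 2 states the results, Section 3 describes the examples behind the lower bound, and Section 4 discusses the scope. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Setup & Target Parameter

We observe $n$ independent copies of $(X,A,\Delta,\Delta Y)$, where $\Delta$ indicates that $Y$ is observed. The treatment $A\sim\text{Bernoulli}(1/2)$ is independent of $X$. The covariate $X$ has density $p$ with respect to the uniform probability $\lambda$ on the unit ball of $\mathbb R^d$, $d\ge2$.

Imputation is reference-based, so the donors are the patients with $R=(1-A)\Delta=1$. Let $S_0(x)$ and $S_1(x)$ be the probabilities of $\Delta=1$ given $X=x$ in the two arms, and let $Q(x)=E[Y\mid X=x,R=1]$. Let $\theta^*$ be the slope in the population least-squares regression of $Y$ on $(1,X)$ among donors, and let $\widehat\theta$ be its sample version.

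Matching on the index $\theta^\top X$ corresponds to the imputation function
$$U(x;\theta)=E[Y\mid \theta^\top X=\theta^\top x,\ R=1].$$
With $B=4A-2$, the implied treatment effect is
$$\Psi(P)=\Psi_{\theta^*},\qquad \Psi_\theta=E\big[B\{\Delta Y+(1-\Delta)U(X;\theta)\}\big].$$
If $Q$ is linear, this is the reference-based target of Nordland et al. with a linear imputation model. We do not assume linearity.

Fix $L\ge8$. Throughout, we assume
$$|Y|\le1,\qquad 1/L\le p\le L,\qquad S_0\ge1/L,\qquad |\theta^*|\ge1/L. \tag{1}$$
For $\alpha,\beta,\gamma\in(0,1]$, let $\mathcal P$ contain the laws satisfying (1) for which $Q$ is $\alpha$-Hölder, $S_0$ and $S_1$ are $\beta$-Hölder, and $p$ is $\gamma$-Hölder, all with constant $L$. Put
$$b=\min(\beta,\gamma),\qquad a=\min(\alpha,b),\qquad s=a+b,$$
and, for $0<\varepsilon\le1$,
$$\omega_s(\varepsilon)=\begin{cases}\varepsilon^s,&s<1,\\ \varepsilon\log(e/\varepsilon),&s=1,\\ \varepsilon,&s>1.\end{cases}$$
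The positive constants $c,C$ may change between occurrences. They depend neither on $n$ nor on the law within the class considered. Undefined sample quantities are set to zero.

Let $E_\theta$ denote conditional expectation given $\theta^\top X$ **under $\lambda$**, and define
$$f=p(S_0-S_1),\qquad h=pS_0/2,\qquad g=Qh.$$
Then $U(\cdot\,;\theta)=E_\theta g/E_\theta h$, and
$$\Psi_\theta=E[B\Delta Y]+T_\theta(f,g,h),\qquad T_\theta(f,g,h)=\int\frac{E_\theta f\;E_\theta g}{E_\theta h}\,d\lambda. \tag{2}$$
We also write $r(\cdot\,;\theta)=E_\theta f/E_\theta h$. These quantities depend only on the direction of $\theta$.

### 2.2 Estimation & Asymptotics

Our main result applies to every estimator, including randomized ones.

**Theorem 1.**

(i) *For all sufficiently large $n$,*
$$\inf_{\widehat\Psi}\ \sup_{P\in\mathcal P}P\big\{|\widehat\Psi-\Psi(P)|\ge c\,\omega_s(n^{-1/2})\big\}\ge\tfrac13 .$$

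(ii) *If $s\le1$, this bound already holds on a smooth one-parameter family $\{P_\varepsilon\}\subset\mathcal P$ that does not depend on $n$. In this family $p,S_0,S_1$ are fixed, outcomes are missing at random, and treatment does not affect the outcome distribution. The map $\varepsilon\mapsto\Psi(P_\varepsilon)$ is not differentiable at zero, so $\Psi$ has no influence function at $P_0$.*

(iii) *Consider instead the laws satisfying (1) with*
$$S_0=\tfrac12,\qquad S_1(x)=\tfrac12-\tfrac14x_2,\qquad Q(x)=\tfrac18(\theta^\top x+x_2^2),\quad|\theta|=1,$$
*where $p$ is any infinitely differentiable density with values in $[3/4,5/4]$. On this class, (i) holds with $\omega_s(n^{-1/2})$ replaced by $1$.*

For $s>1$ we construct a one-step estimator by imputing within classes of the fitted value, a device studied by Little (1986). Let $J=\lceil\sqrt n/\log^2n\rceil$. Form cells $I_1,\dots,I_J$ by dividing the range $[0,\pi]$ of $\arccos(\theta^\top x/|\theta|)$ into equal intervals. With $\mathbb P_n$ denoting the sample mean, put
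$$\widehat F_j=\mathbb P_n[B(1-\Delta)1_{I_j}],\qquad \widehat G_j=\mathbb P_n[RY1_{I_j}],\qquad \widehat H_j=\mathbb P_n[R1_{I_j}].$$
On $I_j$, estimate $U$ by $\widehat m_j=\widehat G_j/\widehat H_j$ and $r$ by $\widehat r_j=\widehat F_j/\widehat H_j$. Substitute these estimates in
$$\psi_\theta=B\{\Delta Y+(1-\Delta)U(X;\theta)\}+R\,r(X;\theta)\{Y-U(X;\theta)\}$$
to obtain $\widehat\psi_\theta$, and set $\widetilde\Psi_\theta=\mathbb P_n\widehat\psi_\theta$. Let $\phi_{\rm LS}$ be the usual influence function of $\widehat\theta$.

**Theorem 2.** *If $s>1$ and $P\in\mathcal P$, then $\theta\mapsto\Psi_\theta$ is continuously differentiable away from zero, and*
$$\widetilde\Psi_{\widehat\theta}-\Psi(P)=\mathbb P_n\phi+o_P(n^{-1/2}),\qquad \phi=\psi_{\theta^*}-\Psi(P)+(\nabla_\theta\Psi_{\theta^*})\,\phi_{\rm LS}.$$
*Let $\widehat\phi$ be the plug-in version of $\phi$, with the gradient estimated by difference quotients of $\widetilde\Psi_\theta$ at $\widehat\theta$ with step $n^{-1/4}$. Then $\mathbb P_n\widehat\phi^{\,2}\to E\phi^2$ in probability.*

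Wald intervals are therefore asymptotically valid at each such $P$ with $E\phi^2>0$.

### 2.3 Link to Multiple Imputation

Fix a donor pool size $k\ge1$, and consider the following procedure.

1. Compute $\widehat\theta$ from the donors.
2. Draw $\bar\theta\sim\mathcal N(\widehat\theta,\widehat\Sigma/n)$. Here $\widehat\Sigma$ may depend on the data and has eigenvalues in a fixed compact subset of $(0,\infty)$. The usual covariance estimate with truncated eigenvalues is an example.
3. For each missing outcome, independently pick one of the $k$ donors nearest in $\bar\theta^\top X$, uniformly at random, and copy its outcome. Compute the difference in arm means.
4. Average over $M\ge1$ repetitions of Steps 2–3 to obtain $\widehat\Psi_{\rm MI}$.

This is type 2 matching in the terminology of Morris et al. (2014). It uses neither sample splitting nor a discretized slope.

**Theorem 3.** *For all sufficiently large $n$ and every $M$,*
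$$\sup_{P\in\mathcal P}E_P|\widehat\Psi_{\rm MI}-\Psi(P)|\le C\omega_s(n^{-1/2}).$$

Thus $\Psi(P)$ is the limit of this procedure. Together with Theorem 1, this gives
$$\inf_{\widehat\Psi}\sup_{P\in\mathcal P}E_P|\widehat\Psi-\Psi(P)|\asymp\begin{cases}n^{-s/2},&s<1,\\ n^{-1/2}\log n,&s=1,\\ n^{-1/2},&s>1.\end{cases}$$

The slow rates require the slope to be aligned with the roughness of the law. For a unit vector $\vartheta$, let $P^\vartheta$ be obtained from $P$ by replacing $Y$ with $Y+(|\theta^*|\vartheta-\theta^*)^\top X$. This turns the slope to direction $\vartheta$, while preserving the covariates, the missingness and the least-squares residuals.

**Theorem 4.** *Assume only (1). With $d\vartheta$ the uniform probability on the unit sphere, for all sufficiently large $n$ and every $M$,*
$$\int E_{P^\vartheta}|\widehat\Psi_{\rm MI}-\Psi(P^\vartheta)|\,d\vartheta\le Cn^{-1/2}.$$

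## 3 Imputation Model Examples

We now describe the families in Theorem 1(ii). Let $s\le1$, so that $0<a\le b<1$. Put $\theta_\varepsilon=(\cos\varepsilon,\sin\varepsilon,0,\dots,0)^\top$. Under $P_\varepsilon$, the outcome is independent of $(A,\Delta)$ given $X$, with conditional density
$$\tfrac12\{1+3Q_\varepsilon(x)y\}\ \text{ on }[-1,1],\qquad Q_\varepsilon(x)=\tfrac18\{\theta_\varepsilon^\top x+u(x)\}. \tag{3}$$
The function $u$, with $|u|\le1$, is the term omitted by the linear model.

The examples use $w=1+\kappa v$, where $\kappa>0$ is small and $v$ is a $b$-Hölder function that oscillates in $x_1$. Section B specifies $v$.

### 3.1 A rough covariate density

If $\gamma\le\min(\alpha,\beta)$, take
$$u(x)=x_2^2,\qquad p=w,\qquad S_0=\tfrac12,\qquad S_1(x)=\tfrac12-\tfrac14x_2 .$$
Only the density is rough, and $s=2\gamma$.

The mechanism is as follows. An oscillation of $p$ at frequency $N$ has amplitude $N^{-\gamma}$. It changes the distribution of $X_2$ among patients with the same fitted value, and so it enters both $U$ and $r$. Turning the index through an angle of order $1/N$ changes the integral of their product by order $N^{-2\gamma}$. The data cannot resolve this angle when $N$ is of order $\sqrt n$.

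### 3.2 Rough response probabilities

If $\beta<\gamma$ and $\beta\le\alpha$, take
$$u(x)=x_2^2,\qquad p=1,\qquad S_0=\tfrac12w,\qquad S_1(x)=(\tfrac12-\tfrac14x_2)w(x).$$
Here $s=2\beta$. A smooth outcome regression does not compensate for rough response probabilities.

### 3.3 A rough outcome regression

If $\alpha<b$, choose $p,S_0,S_1$ as in Section 3.1 when $\gamma\le\beta$, and as in Section 3.2 otherwise. Take $u=\kappa u_1$, where $u_1$ is an $\alpha$-Hölder function with the same frequencies as $v$. Here $s=\alpha+b$.

## 4 Discussion

Defining the target through the imputation procedure removes the need for a correct model, but it does not by itself guarantee root-$n$ inference. In the families of Section 3, the imputed value is a known function of a single regularly estimable parameter. The smoothness requirement of Nordland et al. (2026) is what fails, and it can fail when the outcome regression and both response probabilities are polynomials.

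Theorem 4 limits the practical concern: at any sample size, most directions have error of order $n^{-1/2}$. It is an average statement, and it does not supply Wald intervals for a particular law.

Our results concern continuous baseline covariates on a ball, in fixed dimension. We have not treated discrete or post-randomization predictors, the validity of Rubin's rules, or efficiency. Theorems 3 and 4 do not cover type 1 matching, the default in `mice`, in which donors and recipients use different coefficients. Theorem 1 applies to that procedure as it does to any estimator of $\Psi(P)$.

# Supplementary Material

## A Dependence of the target on the index

Let $|\theta|=1$ and $t=\theta^\top x$. With $V$ uniform on the unit ball of $\theta^\perp$,
$$E_\theta f(x)=Ef\big(t\theta+\sqrt{1-t^2}\,V\big).$$
If $f$ is Hölder, then $E_\theta f$ is Hölder with the same exponent in three senses, with uniform constants.

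- It is Hölder in the angle $\arccos t$, directly from the display.
- It is Hölder on each sphere $|x|=\text{const}$, because $\sqrt{1-t^2}=(1-|x|^2+|x-t\theta|^2)^{1/2}$ is 1-Lipschitz there.
- It is Hölder in $\theta$ in supremum norm. This follows from the previous point and the identity $(E_{O\theta}f)\circ O=E_\theta(f\circ O)$ for rotations $O$.

For any bounded functions $r,m$ of $\theta^\top x$, expanding the product gives
$$T_\theta(f,g,h)=\int(rg+mf-rmh)\,d\lambda+T_\theta(f-rh,\ g-mh,\ h). \tag{4}$$

The threshold in the next lemma is the one in Young's (1936) theory of Stieltjes integrals.

**Lemma.** *Let $0<a\le b\le1$ and $s=a+b$. Let $f,h$ be $b$-Hölder and let $g$ be $a$-Hölder, possibly complex valued, with $\inf\operatorname{Re}h>0$. If $\theta,\theta'$ make an angle $\varepsilon\le1$, then*
$$|T_{\theta'}(f,g,h)-T_\theta(f,g,h)|\le C\omega_s(\varepsilon).$$
*The constant depends only on $a,b$, the Hölder norms and $\inf\operatorname{Re}h$. If $s>1$, then $T_\theta$ is continuously differentiable in $\theta$.*

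*Proof.* Let $O_\varepsilon$ be rotation through $\varepsilon$ in a fixed plane. Write $f_\varepsilon=f\circ O_\varepsilon$, and similarly for $g$ and $h$. Then $T_{O_\varepsilon\theta}(f,g,h)=T_\theta(f_\varepsilon,g_\varepsilon,h_\varepsilon)$.

Apply (4) with $r=E_\theta f/E_\theta h$ and $m=E_\theta g/E_\theta h$. Since $E_\theta(f_\varepsilon-rh_\varepsilon)=O(\varepsilon^b)$ and $E_\theta(g_\varepsilon-mh_\varepsilon)=O(\varepsilon^a)$,
$$T_{O_\varepsilon\theta}-T_\theta=\int\{r(g_\varepsilon-g)+m(f_\varepsilon-f)-rm(h_\varepsilon-h)\}\,d\lambda+O(\varepsilon^s). \tag{5}$$
On every orbit of the rotation, each of the pairs $(r,g)$, $(m,f)$ and $(rm,h)$ consists of one $a$-Hölder and one $b$-Hölder function.

For a periodic $a$-Hölder function, the squared moduli of the Fourier coefficients with $2^j\le|l|<2^{j+1}$ sum to at most $C4^{-ja}$. This is Bernstein's estimate, obtained by applying Parseval's identity to an increment of length $2^{-j}$. Apply Cauchy–Schwarz on each orbit and average over orbits. The integral in (5) becomes
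$$\sum_{l\ne0}c_l(e^{il\varepsilon}-1),\qquad \sum_{2^j\le|l|<2^{j+1}}|c_l|\le C2^{-js}.$$
Its modulus is at most $C\sum_j2^{-js}\min(1,2^j\varepsilon)\le C\omega_s(\varepsilon)$.

If $s>1$, the tails of $\sum|l||c_l|$ are small uniformly in $\theta$. The difference quotients in (5) then converge uniformly, so their limit is continuous in $\theta$. Plane rotations span every tangent space of the sphere. Hence $T_\theta$ is continuously differentiable. ∎

## B Lower bound for the implied treatment effect

We prove Theorem 1, beginning with $s\le1$. The use of two lacunary series that are out of phase follows the classical counterexample at Young's threshold.

**Construction.** Choose the following smooth, compactly supported functions.

- Let $\zeta$ be the convolution of $1_{[-\pi/16,\pi/16]}$ with a narrow nonnegative bump, so that it is supported in $(-1/4,1/4)$. Its Fourier transform vanishes at the nonzero multiples of 16.
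- Let $\xi$ be complex valued and supported in $(0,1/4)$, with moments of orders $0,1,2,3$ equal to $0,1,0,i$.
- Let $\widetilde\xi$ be complex valued and supported in $(-1/4,0)$, with moments of orders $0,1$ equal to $0,i$.
- Let $\eta(x_3,\dots,x_d)\ge0$ have integral one and support in the ball of radius $1/4$. If $d=2$, put $\eta=1$.

The moments can be prescribed because monomials are linearly independent on every interval. Put $\chi=\zeta(x_1)\xi(x_2)\eta$ and $\widetilde\chi=\zeta(x_1)\widetilde\xi(x_2)\eta$.

For a large multiple $q$ of 16, let
$$W_b(t)=\sum_{j\ge1}q^{-jb}e^{iq^jt},\qquad v(x)=\operatorname{Re}\{\chi(x)W_b(x_1)\},$$
and define $W_a$ likewise. The function $W_b$ is $b$-Hölder, since $\sum_jq^{-jb}\min(2,q^j\delta)\le C\delta^b$ for $0<b<1$. Set $u=u_0+\kappa u_1$, where
$$(u_0,u_1)=\begin{cases}(x_2^2,\ 0),&a=b,\\ (0,\ \operatorname{Re}\{\widetilde\chi\, W_a(x_1)\}),&a<b.\end{cases}$$
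In both cases $u_1v=0$.

Under $\lambda$, the function $v$ is orthogonal to every monomial that does not contain $x_1$, and to every monomial of degree 0 or 2 in $x_2$. It is therefore orthogonal to $1$, $x_j$, $x_2^2$ and $x_jx_2^2$ for all $j$. Similarly, $u_1$ is orthogonal to $1$ and to every $x_j$.

It follows that, for small $\kappa$, $w$ is a probability density under which $u(X)$ is uncorrelated with $X$. In every example of Section 3 we have $h=w/4$ and $f=x_2w/4$. Hence $\theta^*(P_\varepsilon)=\theta_\varepsilon/8$, and $P_\varepsilon\in\mathcal P$ for small $\kappa$.

**Reduction.** Here $E[B\Delta Y]=-\int Q_\varepsilon f\,d\lambda$. The linear part of $Q_\varepsilon$ is a function of the index and cancels in (2), so
$$32\,\Psi(P_\varepsilon)=T_{\theta_\varepsilon}(x_2w,uw,w)-\int ux_2w\,d\lambda .$$
Let $m_\varepsilon=E_{\theta_\varepsilon}u_0$. By Section A, uniformly on the ball, $m_\varepsilon=m_0+O(\varepsilon)$ and $E_{\theta_\varepsilon}x_2=O(\varepsilon)$. Define
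$$\bar f=x_2v,\qquad \bar g=(u_0-m_0)v+u_1 .$$
Then
$$E_{\theta_\varepsilon}(x_2w)=\kappa E_{\theta_\varepsilon}\bar f+O(\varepsilon),\qquad E_{\theta_\varepsilon}\{(u-m_\varepsilon)w\}=\kappa E_{\theta_\varepsilon}\bar g+O(\varepsilon).$$
Identity (4), with $r=0$ and $m=m_\varepsilon$, now gives
$$32\{\Psi(P_\varepsilon)-\Psi(P_0)\}=\kappa^2D_\varepsilon(\kappa)+O(\varepsilon), \tag{6}$$
where
$$D_\varepsilon(\kappa)=T_{\theta_\varepsilon}(\bar f,\bar g,1+\kappa v)-T_{\theta_0}(\bar f,\bar g,1+\kappa v).$$

On the complex disc $|\kappa|<1/(2\|v\|_\infty)$, the function $D_\varepsilon$ is holomorphic, and the Lemma bounds it by $C\omega_s(\varepsilon)$. By the Schwarz lemma,
$$|D_\varepsilon(\kappa)-D_\varepsilon(0)|\le C|\kappa|\,\omega_s(\varepsilon). \tag{7}$$

**The leading term.** Write $\bar f=\operatorname{Re}(\chi_fW_b)$ and $\bar g=\operatorname{Re}(\chi_gW_a)$. Here $\chi_f=x_2\chi$, while $\chi_g=(x_2^2-m_0)\chi$ if $a=b$ and $\chi_g=\widetilde\chi$ otherwise. When $a=b$, we have $m_0=(1-x_1^2)/(d+1)$. Put
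$$\widehat\chi_f(t,z)=E_\lambda[\chi_f(X)e^{-izX_2}\mid X_1=t],$$
and define $\widehat\chi_g$ likewise. Both are compactly supported in $t$, and all their derivatives are bounded.

Rotating the smooth amplitude $\chi_f$ changes it by $O(\varepsilon)$. Thus, at index value $t$,
$$E_{\theta_\varepsilon}\bar f=\operatorname{Re}\sum_jq^{-jb}e^{iq^jt\cos\varepsilon}\,\widehat\chi_f(t,q^j\sin\varepsilon)+O(\varepsilon),$$
and similarly for $\bar g$. Multiply the two series and integrate over the index.

Every nonzero frequency $q^j\pm q^l$ has modulus at least $q^{\max(j,l)}/2$. Differentiating the corresponding term in $\varepsilon$ and integrating by parts twice in $t$ bounds its derivative by $Cq^{-\max(j,l)}$. The sum of these terms is therefore Lipschitz in $\varepsilon\in[0,1]$.

The zero-frequency terms are $q^{-js}\Gamma(q^j\sin\varepsilon)$, where
$$\Gamma(z)=\tfrac12\operatorname{Re}E_\lambda\big[\widehat\chi_g(X_1,z)\overline{\widehat\chi_f(X_1,z)}\big].$$
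Let $\varrho(t)$ be $\zeta(t)$ divided by the volume of the slice $\{x_1=t\}$ of the ball. The prescribed moments give
$$\widehat\chi_f(t,0)=\varrho(t),\qquad \widehat\chi_g(t,0)=0,\qquad \operatorname{Re}\partial_z\widehat\chi_g(t,0)=\varrho(t).$$
Hence $\Gamma(0)=0$ and $\Gamma'(0)=\frac12E_\lambda\varrho(X_1)^2>0$, and
$$D_\varepsilon(0)=\sum_{j\ge1}q^{-js}\Gamma(q^j\sin\varepsilon)+O(\varepsilon). \tag{8}$$

The bounded function $\Gamma$ does not depend on $q$. Choose $c_0>0$ and $z_0\in(0,1/2)$ with $\Gamma(z)\ge c_0z$ on $[0,z_0]$. Then fix $q$ so large that $\|\Gamma\|_\infty/(q^s-1)\le c_0z_0/2$.

At $\varepsilon_l=\arcsin(z_0q^{-l})$, splitting the sum in (8) at $j=l$ shows that it is at least
$$c_0z_0\,q^{-ls}\Big\{\sum_{j=1}^lq^{(j-l)(1-s)}-\tfrac12\Big\}\ge c\,\omega_s(\varepsilon_l).$$
When $s=1$ the inner sum equals $l$, which produces the logarithm.

Now fix $\kappa$ small enough for the right side of (7) to be at most half this bound. Since $\varepsilon=o(\omega_s(\varepsilon))$ for $s\le1$, equation (6) yields
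$$\Psi(P_{\varepsilon_l})-\Psi(P_0)\ge c\,\omega_s(\varepsilon_l)\quad\text{for all large }l. \tag{9}$$
In particular, $\Psi(P_\varepsilon)$ is not differentiable at zero.

**Testing.** We finish with Le Cam's two-point argument. The densities (3) are at least $1/8$, and $|Q_\varepsilon-Q_0|\le\varepsilon/8$. The chi-square divergence of $P_\varepsilon$ from $P_0$ is therefore at most $3\varepsilon^2/16$. For $\varepsilon\le n^{-1/2}$, the total variation distance between the two samples is at most $\frac12(e^{3/16}-1)^{1/2}<1/4$.

Under one of the two laws, every estimator thus errs by at least half the difference between the targets with probability at least $3/8$. The largest $\varepsilon_l\le n^{-1/2}$ is at least $cn^{-1/2}$. So (9) proves (ii), and also (i) for $s\le1$.

For $s>1$, take $w=1$, $u=0$ and direction $\theta_0$. Raise the conditional outcome mean in the treated arm by $n^{-1/2}/8$. This changes $\Psi$ by $n^{-1/2}/16$, and the same testing bound proves (i).

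For (iii), use the example of Section 3.1 with both series replaced by $e^{iNt}$, where $N\ge2\sqrt n$ is a multiple of 16. Take $\varepsilon=\arcsin(z_0/N)\le n^{-1/2}$. Equation (6) uses only supremum bounds on $v$, so it holds uniformly in $N$. The same bounds give $|D_\varepsilon(\kappa)-D_\varepsilon(0)|\le C\kappa$. The calculation leading to (8) gives $D_\varepsilon(0)=\Gamma(z_0)+O(1/N)$. For a small fixed $\kappa$, the targets therefore differ by at least a constant, and the testing bound applies. ∎

## C Asymptotic linearity of the one-step estimator

We prove Theorem 2. Differentiability follows from the Lemma.

For fixed $\theta$, let $F_j,G_j,H_j$ be the expectations of $\widehat F_j,\widehat G_j,\widehat H_j$. The ratios $m_j=G_j/H_j$ and $r_j=F_j/H_j$ are weighted cell averages of $U$ and $r$. By Section A, they approximate these functions on $I_j$ to within $CJ^{-a}$ and $CJ^{-b}$. Let $\psi^J_\theta$ be $\psi_\theta$ with these ratios substituted. By (4), uniformly in $\theta$,
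$$P\psi^J_\theta-\Psi_\theta=O(J^{-s})=o(n^{-1/2}).$$

Consider the uniformly bounded class consisting of $\psi^J_\theta$, of $\psi_\theta^J-\psi_{\theta^*}$, and of the cell indicators multiplied by $1$, $B(1-\Delta)$, $RY$ or $R$, for all $\theta$. Let the direction vary over a cap of radius $n^{-d-2}$. Cell membership is then constant outside a set of probability $o(1/n)$. The ratios $m_j,r_j$ vary by $o(1/n)$, because $H_j\ge cJ^{-d-1}$.

The class is thus covered by polynomially many bounded brackets of $L^1(P)$-size $1/n$. Put $\tau=n^{-1}\log n$. Bernstein's inequality for the bracket endpoints shows that, with probability tending to one, every member $\varphi$ satisfies
$$|(\mathbb P_n-P)\varphi|\le C\{(\tau P\varphi^2)^{1/2}+\tau\}. \tag{10}$$

Direct calculation gives
$$\widetilde\Psi_\theta-\mathbb P_n\psi^J_\theta=\sum_j(\widehat F_j-r_j\widehat H_j)(\widehat m_j-m_j).$$
Note that $P(X\in I_j)\le CH_j$. Call a cell large if $H_j\ge C'\tau$, for a sufficiently large constant $C'$. On a large cell, (10) gives $\widehat H_j\ge H_j/2$, and the two factors are $O(\sqrt{H_j\tau})$ and $O(\sqrt{\tau/H_j})$. On any other cell they are $O(\tau)$ and $O(1)$. The sum is therefore $O(J\tau)=o(n^{-1/2})$. Uniformly in $\theta$,
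$$\widetilde\Psi_\theta=\Psi_\theta+(\mathbb P_n-P)\psi_\theta^J+o_P(n^{-1/2}). \tag{11}$$

By Section A, $\|\psi^J_{\widehat\theta}-\psi_{\theta^*}\|_\infty=O_P(J^{-a})$. Hence (10) allows us to replace $\psi^J_{\widehat\theta}$ by $\psi_{\theta^*}$ in (11) at $\theta=\widehat\theta$. The delta method for $\Psi_{\widehat\theta}$ completes the expansion.

For the variance, (10) and (11) give $\sup_\theta|\widetilde\Psi_\theta-\Psi_\theta|=O_P(\sqrt\tau)=o_P(n^{-1/4})$. The numerical gradient is therefore consistent. A large cell contributes $O(\tau)$ to $\mathbb P_n(\widehat\psi_\theta-\psi_\theta^J)^2$. Any other cell contributes $O(n\tau^2)$, because $\widehat F_j=O(\tau)$ and a nonzero $\widehat H_j$ is at least $1/n$. Since $Jn\tau^2\to0$, and the plug-in estimate of $\phi_{\rm LS}$ is uniformly consistent, $\mathbb P_n(\widehat\phi-\phi)^2\to0$ in probability. ∎

## D Error of multiple imputation by matching

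We prove Theorem 3. By convexity it suffices to take $M=1$. We may replace the difference in arm means by the sample mean of $B$ times the completed outcome, at a cost of $O(n^{-1/2})$ in expectation.

Give each patient an independent rank, uniform on $\{1,\dots,k\}$, and impute from the donor of that rank. Let $\widehat\Psi_\theta$ be the resulting estimate for a fixed unit vector $\theta$.

**Variance.** Deleting a patient changes only that patient's summand and those of patients separated from it on the index line by fewer than $k$ donors. Given all index values, patients are donors independently, each with probability at least $1/(2L)$. The number of affected summands is thus dominated by one plus a sum of $2k$ geometric variables. The Efron–Stein inequality gives $\operatorname{Var}\widehat\Psi_\theta\le C/n$.

**Bias.** Under $\lambda$, the index has law $\nu$ with density proportional to $(1-t^2)^{(d-1)/2}$. Regard $H=E_\theta h$, $r=r(\cdot\,;\theta)$ and $m=U(\cdot\,;\theta)$ as functions of $t$, and put $d\mu=H\,d\nu$. Define
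$$z(t,t')=\mu\{y:|y-t|<|t'-t|\},\qquad K(z)=\frac{n-1}{k}P\{\operatorname{Bin}(n-2,z)<k\}.$$
Condition on the indices of a recipient and a candidate donor. A match exists except with probability $O(e^{-cn})$, so $E\widehat\Psi_\theta-\Psi_\theta=\mathcal B_\theta+O(e^{-cn})$, where
$$\mathcal B_\theta=\iint r(t)\{m(t')-m(t)\}K(z(t,t'))\,d\mu(t)\,d\mu(t'). \tag{12}$$

The binomial formula gives $K(z)+z|K'(z)|\le Cne^{-nz/2}$. Write $\mu[t,t']$ for the mass between $t$ and $t'$, and let $\bar K(t,t')=ne^{-n\mu[t,t']/2}$. This kernel is symmetric, and $\int\bar K(t,t')\,d\mu(t')\le4$. Both $z(t,t')$ and $z(t',t)$ are at least $\mu[t,t']$, so
$$K(z(t,t'))\le C\bar K,\qquad |K(z(t,t'))-K(z(t',t))|\le C\bar K\,\Big|\log\frac{z(t,t')}{z(t',t)}\Big|. \tag{13}$$

Put $\delta=n^{-1/(d+1)}$ and $\ell=\sqrt{\delta/n}$. Pairs with a coordinate within $\delta$ of $\pm1$ contribute $O(\delta^{(d+1)/2})=O(n^{-1/2})$ to (12). Among the other pairs, those with $|t-t'|>\ell$ satisfy
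$$n\mu[t,t']\ge cn\ell\delta^{(d-1)/2}=c\delta^{-1/2},$$
and they contribute $o(n^{-1/2})$.

The remaining set is symmetric. Its contribution is
$$\tfrac12\iint\{m(t')-m(t)\}\{r(t)K(z(t,t'))-r(t')K(z(t',t))\}\,d\mu\,d\mu .$$
The intervals defining $z(t,t')$ and $z(t',t)$ have equal length and lie within $2\ell=o(\delta)$ of $t$. On this range the angle $\arccos t$ varies by $O(n^{-1/2})$. Consequently $m$ varies by $O(n^{-a/2})$, while $r$ and $\log H$ vary by $O(n^{-b/2})$. The log density of $\nu$ varies by $O(\ell/(1-|t|))$.

Since $\int(1-|t|)^{-1}d\nu<\infty$ for $d\ge2$, the bounds (13) give
$$|\mathcal B_\theta|\le C(n^{-s/2}+n^{-1/2}). \tag{14}$$

**The drawn slope.** By (1) and Hoeffding's inequality, the smallest eigenvalue of the donor Gram matrix is bounded below outside an event of probability $O(e^{-cn})$. Restricted to the good event, $\sqrt n(\widehat\theta-\theta^*)$ has uniformly sub-Gaussian tails.

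Given the data, the density of $\sqrt n(\bar\theta-\theta^*)$ at $z\in\mathbb R^d$ is at most $C\exp\{-c|z-\sqrt n(\widehat\theta-\theta^*)|^2\}$. Its $L^2$-norm over the good event is therefore at most $Ce^{-c|z|^2}$. Put $\theta(z)=\theta^*+z/\sqrt n$. Integrating over the draw and applying Cauchy–Schwarz for each $z$ gives
$$E|\widehat\Psi_{\rm MI}-\Psi(P)|\le Cn^{-1/2}+C\int e^{-c|z|^2}\big\{|\mathcal B_{\theta(z)}|+|T_{\theta(z)}-T_{\theta^*}|\big\}\,dz. \tag{15}$$

The angle between $\theta(z)$ and $\theta^*$ is at most $C|z|/\sqrt n$. Applying the Lemma in steps of size $n^{-1/2}$ bounds the last difference by $C(1+|z|)\omega_s(n^{-1/2})$. Together with (14), this proves the theorem. ∎

## E Averaging over the direction of the slope

We prove Theorem 4. The idea that most projections of a function are smoother than the function itself is classical; see Peres and Schlag (2000).

Equations (12), (13) and (15) use no smoothness. They apply to $P^\vartheta$, whose outcomes are uniformly bounded because $|\theta^*|\le C$. Under $P^\vartheta$, the function $g$ is a linear combination of $Qh,x_1h,\dots,x_dh$ with bounded coefficients. Both $\mathcal B_\theta$ and $T_\theta$ are linear in $g$, so we may treat these fixed functions one at a time.

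When (15) is averaged over $\vartheta$, the two directions in it have a joint law invariant under orthogonal transformations, with mean angle $O(n^{-1/2})$. It therefore suffices to prove
$$\mathbb E|T_{\theta'}-T_\theta|\le C\varepsilon,\qquad \mathbb E|\mathcal B_\theta|\le Cn^{-1/2}, \tag{16}$$
where $\mathbb E$ averages over uniform pairs of unit vectors $(\theta,\theta')$ at angle $\varepsilon$.

**An energy bound.** Let $\pi_N$ be the orthonormal polynomials of $\nu$. Regard $F=E_\theta f$, $G=E_\theta g$ and $H=E_\theta h$ as functions of $t$. Then
$$F=\sum_Nf_N(\theta)\pi_N,\qquad f_N(\theta)=\int f(x)\pi_N(\theta^\top x)\,d\lambda .$$
The Parseval identity for ridge polynomials (Petrushev, 1998), written with probability measures, states that for $f\in L^2(\lambda)$,
$$\int f^2d\lambda=\sum_{N\ge0}\binom{N+d-1}{d-1}\mathbb Ef_N(\theta)^2 .$$
For $\varphi=\sum\varphi_N\pi_N$, put $\mathcal E(\varphi)=\sum N\varphi_N^2$. The binomial coefficient exceeds $N$ because $d\ge2$. Hence $\mathcal E(F)$, $\mathcal E(G)$ and $\mathcal E(H)$ have bounded means.

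Let $Z,Z'$ be independent and uniform on the unit sphere of $\mathbb R^{d+2}$. Then $Z_1\sim\nu$, and $\pi_N(Z_1)$ is a spherical harmonic of degree $N$. The Poisson kernel gives
$$\sum_N(1-\rho^N)\varphi_N^2=\frac{1-\rho^2}2\,E\frac{\{\varphi(Z_1)-\varphi(Z_1')\}^2}{|\rho Z-Z'|^{d+2}}.$$
Divide by $1-\rho$ and let $\rho\uparrow1$, using $|\rho Z-Z'|^2=(1-\rho)^2+\rho|Z-Z'|^2$. This yields Douglas's formula
$$\mathcal E(\varphi)=\iint\{\varphi(t)-\varphi(t')\}^2\Lambda(t,t')\,d\nu\,d\nu, \tag{17}$$
where $\Lambda(t,t')=E[\,|Z-Z'|^{-d-2}\mid Z_1=t,Z_1'=t']$.

The functions $r=F/H$, $m=G/H$ and $rm$ are Lipschitz functions of $(F,G,H)$. By (17), their energies also have bounded means.

**Change of direction.** On a great circle, $f_N$ is a trigonometric polynomial of degree at most $N$. Thus
$$\mathbb E\{f_N(\theta')-f_N(\theta)\}^2\le\min(2,N\varepsilon)^2\,\mathbb Ef_N(\theta)^2,$$
and likewise for $g$ and $h$. Let $F',G',H'$ correspond to $\theta'$. The algebra in (4) gives
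$$T_{\theta'}-T_\theta=\int\{r(G'-G)+m(F'-F)-rm(H'-H)\}\,d\nu+O\big(\|F'-F\|^2+\|G'-G\|^2+\|H'-H\|^2\big),$$
with norms in $L^2(\nu)$.

By Cauchy–Schwarz in the basis $\pi_N$,
$$\mathbb E\Big|\int r(G'-G)\,d\nu\Big|\le\varepsilon\{\mathbb E\mathcal E(r)\;\mathbb E\mathcal E(G)\}^{1/2}\le C\varepsilon .$$
The other two linear terms are bounded in the same way. The remainder has mean $O(\varepsilon)$, since $\min(2,N\varepsilon)^2\le2N\varepsilon$. This proves the first part of (16).

**Matching bias.** Write $t=\cos\sigma$, $t'=\cos\sigma'$ and $\delta=|\sigma-\sigma'|$. Given $Z_1=t$ and $Z_1'=t'$, the event $|Z-Z'|\le2\delta$ has probability at least $c\{\delta/(\delta+\sin\sigma)\}^d$. In the angle variable, $\nu$ has density proportional to $\sin^d\sigma$. Concavity of the sine on $[0,\pi]$ therefore gives $\nu[t,t']\ge c\delta(\delta+\sin\sigma)^d$. Hence
$$1/\Lambda(t,t')\le C\delta^2(\delta+\sin\sigma)^d\le C\delta\,\nu[t,t'].$$

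Let $\sigma(y)$ be the quantile function of the angle. It is monotone with values in $[0,\pi]$, so $\int_0^{1-z}\{\sigma(y+z)-\sigma(y)\}\,dy\le\pi z$. Since $\mu\ge c\nu$,
$$\iint\frac{\bar K^2}{\Lambda}\,d\nu\,d\nu\le C\int_0^1n^2z^2e^{-cnz}\,dz\le\frac Cn .$$
By (12), (13), (17) and Cauchy–Schwarz, $|\mathcal B_\theta|\le C\{\mathcal E(m)/n\}^{1/2}$. Averaging over $\theta$ completes the proof of (16). ∎
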